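\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\EE{{\mathsf{E}}}
\def\PP{{\mathsf{P}}}
\def\UB{{\mathrm{UB}}}
\def\res{{\mathrm{res}}}
\def\val{{\mathrm{val}}}
\def\net{{\mathrm{net}}}
\def\cost{{\mathrm{cost}}}
\def\eps{\epsilon}
\def\cA{{\mathcal{A}}}
\def\cD{{\mathcal{D}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent\hspace{1em}{\it Proof: }}{\hspace*{\fill}$\blacksquare$\par\smallskip}

\begin{document}

\title{Small Tree-Based Upper Bounds Miss the Waterfall of Random Regular LDPC Codes on Binary Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Kulkarni, and Poor bound the error rate of a fixed low-density parity-check (LDPC) code under iterative erasure decoding by an {\sf AND}/{\sf OR} tree whose {\sf AND} gates have disjoint inputs. We prove limits on every such tree, however it is found, near the threshold $\eps^*$. They hold for almost every $(d_v,d_c)$-regular code with fixed $3\le d_v<d_c$ as the length $n$ grows. For fixed $0<\theta'<\theta<1/2$, every bound of size at most $\exp(n^{\theta'})$ on the frame error rate equals $1-o(1)$ at $\eps^*-n^{-\theta}$, where the actual rate is $\exp(-\Theta(n^{1-2\theta}))$. At a small fixed gap $\delta$ below $\eps^*$, the best error exponent of a bound of subexponential size is $\exp(-\Theta(\delta^{-1/2}))$, while the actual exponent is $\Theta(\delta^2)$. The matching construction has quasi-polynomial size and uses a lower bound on the stopping distance. No complexity assumption is needed.
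\end{abstract}

\section{Introduction}

A deterministic guarantee on the bit error rate (BER) or frame error rate (FER) of one given low-density parity-check (LDPC) code is hard to obtain, even on the binary erasure channel (BEC). Density evolution \cite{Luby} and finite-length scaling \cite{Amraoui} describe ensembles, and simulation cannot reach very low error rates. Improving on the sum-product bounds of \cite{Yedidia}, Wang, Kulkarni, and Poor \cite{WKP,WKP2} rewrite the decoding tree so that it gives an upper bound at every erasure probability. With enough resources, the bound is within a code-dependent factor of the truth. How large the tree must be was left open. The known obstacles are worst-case hardness results for stopping sets and error floors \cite{WKP2,Krishnan,McGregor}, which concern neither typical codes nor the waterfall. Unconditional size bounds for related circuits appear in \cite{Bova,deColnet}, for other functions and under requirements that these trees need not meet.

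This paper considers random regular codes below their threshold $\eps^*$. We prove one inequality between the size of a tree and its value, which covers every leaf-finding module and every composite partition into subcubes. It shows that trees of quasi-polynomial size give a trivial FER bound up to a distance $n^{-o(1)}$ from $\eps^*$, although the waterfall has width of order $n^{-1/2}$. Together with a construction, it also shows that the best exponent of a subexponential tree at $\eps^*-\delta$ is $\exp(-\Theta(\delta^{-1/2}))$. The results are asymptotic in $n$ and say nothing about the short codes tested in \cite{WKP}.

\section{Boolean Expressions with Decoupled Products}

Fix $3\le d_v<d_c$. Let $G$ be a $(d_v,d_c)$-regular Tanner graph without parallel edges, and let $V$ be its set of $n$ variable nodes. ``Almost every'' means with probability tending to one in the configuration model, conditioned on having no parallel edges. The conditioning event has probability bounded away from zero. Throughout, $n$ is large, and $c,C$ are positive constants that depend only on the degrees and may change from line to line.

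An erasure pattern $Y\in\{0,1\}^V$ is identified with its set of erased bits. A stopping set is a subset of $V$ that no check meets exactly once. The decoder ends at $\res(Y)$, the largest stopping set in $Y$. We let $f(Y)$ indicate $\res(Y)\ne\emptyset$ for the FER, or $i\in\res(Y)$ for the BER of bit $i$. The error rate is $p(\eps)=\EE_\eps\{f\}$.

A {\it decoupled tree} is a formula built from the $Y_u$, the constants $0,1$, and the gates {\sf AND} (``$\cdot$'') and {\sf OR} (``$+$''), in which the children of each {\sf AND} gate involve disjoint sets of variables. For example, $(Y_1+Y_2)(Y_1+Y_3)$ is not decoupled, but pivoting on $Y_1$ turns it into $Y_1+Y_2Y_3$, which is. The value $\val_\eps$ is $\eps$ at a variable, and is the constant itself at a constant. At {\sf AND} and {\sf OR} gates with children $g_k$ it is, respectively,
\[
\prod_k\val_\eps(g_k)\quad\mbox{and}\quad 1-\prod_k\bigl(1-\val_\eps(g_k)\bigr).
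\]
Increasing functions of independent bits are positively correlated \cite{Harris}, so $\val_\eps(F)\ge\EE_\eps\{F\}$.

A {\it tree-based bound} consists of a partition of $\{0,1\}^V$ into subcubes $\cA_j$ and, for each $j$, a decoupled tree $F_j$ in the free variables of $\cA_j$ with $F_j\ge f$ on $\cA_j$. It gives
\[
\UB(\eps)=\sum_j\PP_\eps(\cA_j)\,\val_\eps(F_j)\ \ge\ p(\eps).
\]
Its {\it size} $S$ is the total number of nodes. Algorithm~1 of \cite{WKP} and its composite version with subcubes produce such bounds: Rule~2 there decouples the products, and Rules~0 and~1 compute $\val_\eps$. Our definition allows more. The trees may depend on $\eps$, and $F_j\ge f$ need not have a short proof.

Decoupled trees are the monotone formulas in decomposable negation normal form \cite{Darwiche}, and $\val_\eps$ is a dissociation bound in the sense of \cite{Gatterbauer}. Bova {\it et al.} \cite{Bova} prove exponential lower bounds for decomposable circuits that represent a function exactly. The closest result on approximation is by de Colnet and Mengel \cite{deColnet}. It concerns membership in a linear code, allows relative error below one, and needs the inputs of each {\sf OR} gate to be mutually exclusive. In contrast, the trees here are monotone but have overlapping {\sf OR} gates, and they may overestimate $p$ by an exponential factor.

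We also need the ordinary decoding tree. The {\it depth-$d$ tree} of an edge $e=(v,a)$ of $G$ has the variable $v$ as root, the check $a$ below it, and the other neighbors of $a$ at depth~1. Below a variable at depth $1\le i<d$ are its other $d_v-1$ checks, whose other neighbors have depth $i+1$. The message $m_u$ equals $Y_u$ if all checks below $u$ are active, and is $0$ otherwise. A check is {\it active} if some variable directly below it has message $1$. Put
\[
\Phi(x)=\bigl(1-(1-x)^{d_c-1}\bigr)^{d_v-1},\quad \eps^*=\min_{0<x\le1}\frac{x}{\Phi(x)},
\]
\[
\eta(x)=\frac{x\Phi'(x)}{\Phi(x)}=\frac{(d_v-1)(d_c-1)}{\sum_{j=0}^{d_c-2}(1-x)^{-j}}.
\]
Since $\eta'<0$ on $(0,1)$, the minimum is attained at the unique $x^*$ with $\eta(x^*)=1$, and $0<x^*<\eps^*<1$.

\section{A Lower Bound Based on Erasure-Shifting}

A valid tree must accept the residual sets that occur just above $\eps^*$. We show that a subtree with few variables accepts an ordinary pattern from just below $\eps^*$ almost as often. To do so, we shift erasures away from its variables without destroying any stopping set. An entropy argument then combines the subtrees.

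The parameter $r$ is an integer with $r_0\le r\le c\ln n$, where $r_0$ is a large constant. Let $\mu_q$ be the product measure with erasure probabilities $q=(q_u)$. We call $q$ {\it admissible} if $|\ln(q_u/\eps^*)|\le\kappa/r^2$ for all $u$, where $\kappa>0$ is a small constant. We begin with two observations of a standard kind.

{\it Observation 1:} Let $\xi_0=\eps^*$ and $\xi_{j+1}=\eps^*\Phi(\xi_j)$.
\begin{itemize}
\item[(a)] $\xi_j\in[x^*,\eps^*]$ and $\exp(-C/(j+1))\le\eta(\xi_j)\le1$.
\item[(b)] If $q$ is admissible and a depth-$r$ tree has no repeated variable, then $x_u:=\PP(m_u=1)$ satisfies $|\ln(x_u/\xi_{r-i})|\le1/r$ at each depth $i\ge1$.
\item[(c)] Density evolution at $\eps^*-\delta$ falls below any fixed positive level in $O(\delta^{-1/2})$ iterations (cf.\ \cite{Jiang}).
\end{itemize}
\begin{pf}
In the coordinate $s=\ln(x/x^*)$, the map $x\mapsto\eps^*\Phi(x)$ becomes an increasing function $\phi$ with $\phi(0)=0$, $\phi'(0)=1$, and $\phi''<0$. Thus $\phi(s)\le s-cs^2$ on the compact ranges in question. This gives $0\le\ln(\xi_j/x^*)\le C/(j+1)$ and hence (a).

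For (b), let $z_j$ be the largest deviation at depth $r-j$. Since $\phi'\le1+C/r$ for $s\ge-1/r$, monotonicity gives $z_{j+1}\le(1+C/r)z_j+\kappa/r^2$ while $z_j\le1/r$. Also $z_0\le\kappa/r^2$. So $z_j\le\kappa\exp(C)/r\le1/r$.

In (c), each iteration lowers $s$ by at least $\delta+cs^2$. The range $|s|\le\sqrt\delta$ takes $O(\delta^{-1/2})$ iterations, and each dyadic range $z\le|s|\le2z$ with $z\ge\sqrt\delta$ takes $O(1/z)$.
\end{pf}

{\it Observation 2:} For some constant $\sigma>0$, almost every $G$ has the following properties.
\begin{itemize}
\item[(G1)] For all integers $1\le L\le c\ln n$, each subgraph with $s\le2^{-CL}n$ nodes has at most $(1+1/L)s$ edges.
\item[(G2)] For all $r\ge1$, the set $B_r$ of variables whose ball of radius $4r$ is not a tree has size at most $2^{Cr}\ln n$.
\item[(G3)] Every nonempty stopping set has more than $\sigma n$ elements.
\end{itemize}
\begin{pf}
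(G3) is proved in \cite{Orlitsky}. (G2) follows from $\EE|B_r|\le2^{Cr}$ and Markov's inequality, after increasing $C$.

If (G1) fails, some connected subgraph has $s\le2^{-CL}n$ nodes and $s+j$ edges, where $j=\lfloor s/L\rfloor+1$. Choose a root, the sockets of a spanning tree, and the sockets starting the $j+1$ further edges. The expected number of such subgraphs is at most $2nC^s(Cs/n)^{j+1}\le(C'^Ls/n)^j$. With suitable constants in (G1), the base is at most $1/2$, and at most $n^{-1/4}$ when $s\le\sqrt n$. The sum over $s$ is then at most $2Ln^{-1/4}+n2^{-\sqrt n/L}$, whose sum over $L$ is $o(1)$.
\end{pf}

For the rest of this section, $G$ is fixed and satisfies (G1) and (G2).

\subsection{Step 1 -- A Local Move}

Call an edge $e=(v,a)$ {\it clean} if its depth-$r$ tree has no repeated variable, and let $U_e$ be the set of variables of that tree, including $v$. The first lemma lowers $q_v$ and raises the probabilities below $v$. Exchanges between parameters are familiar in percolation \cite{Aizenman}. Here we need an exchange rate that is nearly lossless when all $d_v-1$ checks below $v$ are used.

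\begin{lemma}\label{lem:move}
There are a constant $C_1$ and numbers $\Lambda\le2^{Cr}$ and $\Delta_0,\dots,\Delta_r\ge0$ with
\[
\Delta_0=\frac{1-C_1/r}{d_v-1},\quad\sum_{i=1}^r\Delta_i\le1+\frac{C_1}r,\quad\sum_{i=1}^ri\Delta_i\le C_1,
\]
for which the following holds. For a clean $e=(v,a)$, let $\partial_e$ be the derivative that moves $\ln q_v$ at speed $-\Delta_0$ and moves $\ln q_u$ at speed $\Delta_i$ for each $u$ at depth $i\ge1$. For every admissible $q$ there is a Markov kernel $K_e$ on $\{0,1\}^{U_e}$ such that
\begin{itemize}
\item[(i)] $\mu_qK_e=\mu_q+\Lambda^{-1}\partial_e\mu_q$;
\item[(ii)] for every stopping set $\Sigma$ of $G$, if the input contains $\Sigma\cap U_e$, then so does the output.
\end{itemize}
\end{lemma}

\begin{pf}
Let $\mathbf m=(m_u)_{u\in U_e}$. The main task is to show that
\begin{equation}\label{eq:mono}
\partial_e\EE\{\psi(\mathbf m)\}\ge0\quad\mbox{for every increasing }\psi.
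\end{equation}

{\it One node.} For $u$ at depth $1\le i<r$ and $b\in\{0,1\}$, let $\pi^b$ be the law of the messages of the children of $u$, given $m_u=b$. Given the set of active checks, $\pi^0$ and $\pi^1$ agree, and under $\pi^1$ all checks are active. Hence $\pi^1$ stochastically dominates $\pi^0$.

Suppose all children have the same probability $x$. Then $\pi^b$ is generated by drawing the number of active checks, their positions, the number of ones in each active check, and the positions of those ones. Positions are uniform. The numbers follow exponential families whose natural parameters have positive derivatives in $x$. For a nonempty increasing event $W$, the derivative $d\pi^b(W)/dx$ is therefore a sum of nonnegative covariances. If they all vanish, the conditional probability of $W$ depends on none of these numbers, and then $\pi^b(W)=1$ because $W$ contains the all-one vector. The support of $\pi^b$ does not depend on the parameters. So $\pi^b(W)$ is either identically one or has a strictly positive derivative.

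There are finitely many $W$, so compactness gives a constant $\omega\in(0,1)$ with the following property.

$(*)$ Suppose the $\ln x_w$ of all children $w$ are within $\omega$ of $\ln x$ for one $x\in[x^*,\eps^*]$, and all move at speed $h>0$. Suppose $\ln q_u$ is within $\omega$ of $\ln\eps^*$ and moves at a speed in $[0,\omega h]$. Then every increasing event has a nonnegative derivative under $\pi^0$ and under $\pi^1$.

{\it The speeds.} Put $\rho=1-\omega/4$, $h_1=1$, and $h_{i+1}=\rho h_i/\eta(\xi_{r-i-1})$. Consider the auxiliary motion in which $\ln q_v$ has speed $-\Delta_0$ and $\ln x_u$ has speed $h_i$ at every depth $i\ge1$. At depth $r$ we have $q_u=x_u$. At depth $i<r$, Observation~1(b) shows that $\ln q_u$ has speed
\[
h_i-h_{i+1}\eta(\xi_{r-i-1})\bigl(1+O(\tfrac1r)\bigr)=h_i\bigl(1-\rho+O(\tfrac1r)\bigr).
\]
Since $h_i\le h_{i+1}/\rho$, this lies in $[0,\omega h_{i+1}]$. Thus $(*)$ applies at all these nodes.

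Define $\Delta_r=h_r$ and $\Delta_i=h_i(1-\rho+C/r)$ for $1\le i<r$, so that $\Delta_i$ is at least the speed just computed. By Observation~1(a), $h_i\le\rho^{i-1}(1+Ci/r)$ for $i\le r/2$, and $h_i\le\rho^{i-1}r^C$ for all $i$. The two stated bounds on the sums follow.

{\it The whole tree.} We claim that for every $u\ne v$ and every increasing function $\psi$ of the messages in the subtree of $u$,
\[
\EE\{\psi\mid m_u=0\}\le\EE\{\psi\mid m_u=1\},
\]
and both sides have nonnegative derivatives under the auxiliary motion. This is clear at the leaves. Otherwise, condition also on the vector $\mathbf c$ of child messages, and call the resulting mean $\Psi_b(\mathbf c)$. The child subtrees are now independent. Applying the induction hypothesis to one of them at a time shows that $\Psi_b(\mathbf c)$ increases in $(b,\mathbf c)$ and has a nonnegative derivative. Averaging over $\pi^b$, and using $(*)$ and the domination of $\pi^0$ by $\pi^1$, proves the claim.

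At the root, let $y$ be the probability that $a$ is active. The speed of $\ln y$ is $\eta(\xi_{r-1})(1+O(1/r))/(d_v-1)$, which is at least $\Delta_0$ if $C_1$ is large. Let $E_1,E_2,E_3$ be the means of $\psi(\mathbf m)$ given, respectively, $m_v=1$; $a$ active and $Y_v=0$; and $a$ inactive. The argument above gives $E_1\ge E_2\ge E_3$, each with a nonnegative derivative. (The law below one active check is a marginal of $\pi^1$.) Now
\[
\EE\{\psi(\mathbf m)\}=q_vyE_1+(y-q_vy)E_2+(1-y)E_3,
\]
and both $y$ and $q_vy$ have nonnegative derivatives. Hence so does $\EE\{\psi(\mathbf m)\}$. Passing to $\partial_e$ only raises the speeds, and $\psi(\mathbf m)$ increases in $Y$. This proves (\ref{eq:mono}).

{\it The kernel.} We have $|\partial_e\ln\mu_q|\le C|U_e|$. With $\Lambda=C|U_e|$, the right side of (i) is thus a probability measure $\mu'$. For increasing $\psi$, the inequality $Y\ge\mathbf m(Y)$ and (\ref{eq:mono}) give
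\[
\EE_{\mu'}\{\psi(Y)\}\ge\EE_{\mu'}\{\psi(\mathbf m)\}\ge\EE_{\mu_q}\{\psi(\mathbf m)\}.
\]
By Strassen's theorem \cite{Strassen}, stochastic domination is realized by a monotone coupling. So there are $Y\sim\mu_q$ and $Y'\sim\mu'$ with $Y'\ge\mathbf m(Y)$. Let $K_e$ be the law of $Y'$ given $Y$. If $Y$ contains $\Sigma\cap U_e$, then induction from the leaves shows that $\mathbf m(Y)$ does too, which gives (ii).
\end{pf}

\subsection{Step 2 -- The Routing Weights}

We next combine the moves so that they drain a given set $P$. Let $N(P)$ be the set of variables within distance $4r$ of $P$. For weights $w(e)$ on clean edges, the net outflow at $u$ is
\[
\net(u)=\Delta_0\sum_{e=(u,a)}w(e)-\sum_{i=1}^r\Delta_i\sum_{e:\,u\text{ at depth }i}w(e).
\]

\begin{lemma}\label{lem:route}
There are constants $C_2,A$ such that the following holds with $\gamma=2^{-C_2r}$. For every $\lambda\ge1$ and $P\subseteq V$ with $|P|\le\gamma n$, there are weights $w(e)\in[0,1]$, supported on clean edges with $U_e\subseteq N(P)$, and a set $D\subseteq V$ such that
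\[
|D|\le2^{Cr}|P|\lambda^{-r/A}+|P\cap B_r|,
\]
\[
\net(u)\ge\begin{cases}1/(r\lambda),&u\in P\setminus D,\\-3C_1/r,&u\notin D,\\-2,&u\in D.\end{cases}
\]
\end{lemma}

\begin{pf}
Let $H$ be the subgraph induced by all nodes within distance $4r$ of $P$. It has at most $2^{Cr}|P|$ nodes. For large $C_2$, (G1) with $L=60r$ applies to all its subgraphs.

{\it Cutting the cycles.} There is a set $Z$ of checks, pairwise at distance at least $8r$ in $H$, such that $H-Z$ is a forest. We prove this for all subgraphs of $H$ by induction, using long paths as in \cite{Arora}. A node of degree at most one can simply be deleted. A component that is a cycle can be deleted after putting one of its checks in $Z$.

In the remaining case, let the subgraph have $s$ nodes, and suppress those of degree two. The resulting multigraph has minimum degree at least three, and its edges outnumber its nodes by at most $s/L$. It therefore has at most $3s/L$ edges, and one of them represents a path of length at least $20r$. Delete the interior of this path, apply induction, and add to $Z$ a check nearest to its middle. That check is at distance at least $8r$ from both ends, and restoring the path creates no short connection between the other checks of $Z$.

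{\it The weights.} Root each component of $H-Z$ at a variable. The {\it out-edges} of a variable of $H$ are its $d_v-1$ edges in $G$ other than the edge to its parent; at a root, omit any one edge. For an out-edge $e$, let $d(e)$ be the largest $d\le2r$ such that all checks of the depth-$d$ tree of $e$ lie in the forest, with $d(e)=0$ if the check of $e$ does not. Put
\[
\chi(e)=\max\{0,\,d(e)/r-1\}.
\]
If $\chi(e)>0$, the depth-$r$ tree of $e$ consists of descendants in the forest, so $e$ is clean and $U_e\subseteq N(P)$.

Let $A=12(3C_1+1)$, $\alpha=A/r$, and $M=\lambda^{r/A}$. Define sizes from the leaves upward. For an out-edge $e=(v,a)$, let $s(e)$ be the sum of $s_u$ over the children $u$ of $a$, or $0$ if $a$ is not in the forest. Let $s_v$ be one plus the sum of $s(e)$ over the out-edges of $v$. If this exceeds $M$, mark $v$ and reset $s_v$ to $1$. Each reset discards more than $M-1$ units, so at most $2|N(P)|/M$ variables are marked.

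Let $D$ consist of the marked variables, their descendants within $r$ generations of variables, and $P\cap B_r$. It has the stated size. Finally, put
\[
w(e)=\chi(e)\,s(e)^{-\alpha}
\]
on out-edges with $\chi(e)>0$, and $w(e)=0$ elsewhere.

{\it The estimates.} Outside $H$ we have $\net=0$. A variable $u$ of $H$ has depth $i$ in the tree of at most one weighted edge $e_i$, namely the one leading to $u$ from its $i$-th variable ancestor. Hence $\net(u)\ge-2$.

Let $u\notin D$, and let $\chi_u$ be the least $\chi$ among its out-edges. The definition of $d$ gives $\chi(e_i)\le\chi_u+i/r$. Since no reset occurs at $u$ or at its $r$ nearest variable ancestors, $s(e_i)\ge s_u$. The inflow at $u$ is thus at most
\begin{equation}\label{eq:in}
\sum_{i=1}^r\Delta_i(\chi_u+i/r)s_u^{-\alpha}\le(\chi_u+2C_1/r)s_u^{-\alpha}.
\end{equation}
The outflow is at least $(1-C_1/r)\chi_us_u^{-\alpha}$. So $\net(u)\ge-3C_1/r$.

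Now let $u\in P\setminus D$. Its ball of radius $4r$ is a tree inside $H$. Two out-edges with $\chi<1$ would lead to two checks of $Z$ at distance less than $8r$, so there is at most one such edge. If $\chi_u\le1/4$, the other $d_v-2$ out-edges give an outflow of at least $\frac12(1-C_1/r)s_u^{-\alpha}$. If $\chi_u>1/4$, convexity of $s\mapsto s^{-\alpha}$ and $\sum_es(e)\le s_u$ give an outflow of at least
\[
(1-C_1/r)\chi_u2^\alpha s_u^{-\alpha}\ge(\chi_u-C_1/r+\alpha/12)s_u^{-\alpha}.
\]
In both cases, (\ref{eq:in}) yields $\net(u)\ge s_u^{-\alpha}/r\ge M^{-\alpha}/r=1/(r\lambda)$.
\end{pf}

\subsection{Step 3 -- Subtrees with Few Variables}

From now on, assume that
\begin{equation}\label{eq:param}
\eps\le\eps^*\le\eps_0,\quad\tau=\ln\frac{\eps_0}{\eps},\quad\lambda\ge1,\quad\tau\lambda\le\frac{c}{r^2}.
\end{equation}
Put $\beta=\tau\lambda2^{Cr}$ with $C$ large, and define the additive set function
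\[
\cost(P)=\beta\bigl(|P|\lambda^{-r/A}+|P\cap B_r|\bigr).
\]
Write $\res_W(Y)=\res(Y\cup(V\setminus W))$. This is the result of decoding when only the channel outputs in $W$ are revealed.

\begin{lemma}\label{lem:small}
For every $P$ with $|P|\le\gamma n$ there is a random set $T\subseteq N(P)$, independent of $Y$, such that $\PP(u\in T)\le\beta$ for all $u$, and
\[
\EE_{\eps_0}\{g(\res_{P\cup T}(Y))\}\le\exp(\cost(P))\,\EE_\eps\{g(Y)\}
\]
for every increasing Boolean function $g$ of the variables in $P$.
\end{lemma}

\begin{pf}
For $t\in[0,1]$, let $q_u(t)=\eps_0\exp(z_ut)$, where $z_u=-\tau$ on $P$ and $z_u=3C_1\tau\lambda$ elsewhere. By (\ref{eq:param}), $q(t)$ is admissible. Put $\zeta=\tau\lambda r$ and $b_u=z_u+\zeta\,\net(u)$. By Lemma~\ref{lem:route}, $b_u\ge0$ outside $D$ and $b_u\ge-3\zeta$ on $D$.

Start from $Y(0)=Y$ and perform the following operations at the rings of independent Poisson clocks.
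\begin{itemize}
\item At rate $\zeta\Lambda w(e)$, apply the kernel $K_e$ for $q(t)$. (Taking the kernel of least Euclidean norm makes it measurable in $t$.)
\item If $b_u>0$, set $Y_u=1$ at rate $b_uq_u(t)/(1-q_u(t))$.
\item If $b_u<0$, set $Y_u=0$ at rate $|b_u|$.
\end{itemize}
By Lemma~\ref{lem:move}(i), the first kind of operation moves $\ln q_u$ at total speed $-\zeta\,\net(u)$. The other two move it at speed $b_u$. Thus $\mu_{q(t)}$ solves the forward equation and is the law of $Y(t)$. In particular, $Y(1)$ is i.i.d.\ with parameter $\eps$ on $P$.

Let $T$ be the union of the $U_e$ whose clocks ring. A variable lies in at most $2^{Cr}$ sets $U_e$, so $\PP(u\in T)\le\beta$. Put $\Sigma=\res_{P\cup T}(Y(0))$. Then $Y(0)$ contains $\Sigma\cap(P\cup T)$. By Lemma~\ref{lem:move}(ii), so does $Y(1)$, provided no clock of the third kind rings. That event is independent of $\Sigma$ and has probability at least $\exp(-3\zeta|D|)\ge\exp(-\cost(P))$. On it, $g(Y(1))\ge g(\Sigma)$.
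\end{pf}

\subsection{The Lower Bound}

The subtrees of a product are correlated when evaluated on $\res(Y)$. However, Lemma~\ref{lem:small} reveals each variable outside $P$ with probability at most $\beta$. We can therefore give every subtree its own independent copy of those variables at a small cost in entropy.

\begin{theorem}[Size Against Value]\label{thm:main}
Let $G$ satisfy (G1) and (G2), let $r_0\le r\le c\ln n$, and assume (\ref{eq:param}). Every tree-based bound of size $S$ on the FER, or on the BER of any bit, satisfies
\begin{equation}\label{eq:main}
\ln\frac{p(\eps_0)}{\UB(\eps)}\le\tau\lambda2^{Cr}\left(\ln\frac{Sn}{p(\eps_0)}+n\lambda^{-r/C}\right).
\end{equation}
\end{theorem}

\begin{pf}
Let $V_g$ be the set of variables in the subtree of a node $g$. Call $g$ {\it large} if $|V_g|>\gamma n$. No leaf is large, since $\gamma n\ge1$. A {\it frontier} node is one that is not large and is either a root or the child of a large node. Let $Y$ be i.i.d.\ with parameter $\eps_0$.

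{\it Surrogates.} For each frontier node $g$, independently draw a set $T_g$ from Lemma~\ref{lem:small} with $P=V_g$. Let $Y^g$ equal $Y$ on $V_g$ and consist of fresh bits of parameter $\eps_0$ on $T_g\setminus V_g$. Put
\[
\hat g=g\bigl(\res_{V_g\cup T_g}(Y^g)\bigr).
\]
At a large node, define $\hat g$ by applying its gate to the surrogates of its children. We claim that
\begin{equation}\label{eq:sur}
\EE\{\hat g\}\le\exp(\cost(V_g))\,\val_\eps(g).
\end{equation}
At the frontier this follows from Lemma~\ref{lem:small}. At an {\sf AND} gate, the surrogates of the children are independent and their costs add.

At an {\sf OR} gate, the surrogates $\hat g_k$ are independent given $Y$, and their conditional means increase in $Y$. Positive correlation gives $\EE\{\hat g\}\le1-\prod_k(1-\EE\{\hat g_k\})$. It remains to use that, for $J\ge1$ and $z_k\in[0,1]$,
\[
1-\prod_k\bigl(1-\min\{1,Jz_k\}\bigr)\le J\Bigl(1-\prod_k(1-z_k)\Bigr).
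\]
To see this, take independent events of probabilities $\min\{1,Jz_k\}$ and retain each with probability $1/J$. This proves (\ref{eq:sur}).

{\it Labels.} Suppose $f(Y)=1$ and $Y\in\cA_j$. Replacing the free coordinates of $Y$ by those of $\res(Y)$ changes neither the subcube nor the residual set. Hence $F_j(\res(Y))=1$.

As in rectangle-cover arguments (see \cite{deColnet}), we record why the tree accepts. Starting at the root, keep all children of each kept large {\sf AND} gate, and the first child true at $\res(Y)$ of each kept large {\sf OR} gate. The {\it label} $R$ of $Y$ is the set of kept frontier nodes. These nodes have disjoint variable sets and all accept $\res(Y)$. If their surrogates all equal $1$, then $\hat F_j=1$.

The kept large nodes without a kept large child also have disjoint variable sets, so there are fewer than $1/\gamma$ of them. The label is determined by naming each such node if it is an {\sf AND} gate, and its kept child if it is an {\sf OR} gate. If the root is not large, name the root. There are therefore at most $S^{1/\gamma}$ labels. Their probabilities $\nu_R$ sum to $p(\eps_0)$.

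{\it Entropy.} Fix $R$ with $\nu_R>0$, and let $Q$ be the law of $Y$ given the label $R$. Let $\cD(W)$ be the relative entropy of the marginal of $Q$ on $W$ with respect to the i.i.d.\ law. Then $\cD(V)=\ln(1/\nu_R)$.

We argue as in Shearer's inequality \cite{Shearer}. The conditional relative entropy of one bit with respect to a fixed Bernoulli law can only grow under further conditioning. The chain rule, with $V_g$ listed first, thus gives
\[
\EE\{\cD(V_g\cup T_g)-\cD(V_g)\}\le\beta\,\cD(N(V_g)).
\]
The sets $V_g$, $g\in R$, are disjoint, so each variable lies in at most $2^{Cr}$ of the sets $N(V_g)$. The chain rule, with one fixed order on $V$, likewise gives $\sum_{g\in R}\cD(N(V_g))\le2^{Cr}\cD(V)$. With $\beta_1=2^{Cr}\beta$, we obtain
\begin{equation}\label{eq:kl}
\sum_{g\in R}\EE\{\cD(V_g\cup T_g)-\cD(V_g)\}\le\beta_1\ln(1/\nu_R).
\end{equation}

Compare two experiments, both with $Y\sim Q$ and the same sets $T_g$. The first uses fresh bits as above. In the second, independently for each $g\in R$, the bits of $Y^g$ on $T_g\setminus V_g$ are drawn from $Q$ conditioned on the values of $Y$ on $V_g$. The relative entropy of the second experiment with respect to the first is the left side of (\ref{eq:kl}).

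In the second experiment, $Y^g$ agrees on $V_g\cup T_g$ with some pattern $Y'$ of label $R$. So $\hat g\ge g(\res(Y'))=1$ for all $g\in R$. By data processing, the same event has probability at least $\nu_R^{\beta_1}$ in the first experiment. Since $\hat F_j$ is independent of the event $Y\in\cA_j$, we conclude that
\begin{equation}\label{eq:sum}
\PP_{\eps_0}(\cA_j)\,\EE\{\hat F_j\}\ge\sum_{R\text{ in }F_j}\nu_R^{1+\beta_1}.
\end{equation}

{\it Summation.} Suppose $\cA_j$ fixes $k$ bits to $1$. Each of its labels has $\nu_R\le\eps_0^k$, so
\[
\PP_\eps(\cA_j)/\PP_{\eps_0}(\cA_j)\ge\exp(-\tau k)\ge\nu_R^{C\tau}.
\]
Put $\beta_2=\beta_1+C\tau$. By (\ref{eq:sur}), (\ref{eq:sum}), and convexity,
\begin{align}
\UB(\eps)&\ge\exp(-\cost(V))\sum_R\nu_R^{1+\beta_2}\nonumber\\
&\ge\exp(-\cost(V))\,p(\eps_0)^{1+\beta_2}S^{-\beta_2/\gamma}.\label{eq:last}
\end{align}
Taking logarithms and using (G2) gives (\ref{eq:main}).
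\end{pf}

\section{Performance Limits and Related Topics}

Until Section~\ref{sec:ber}, $p$ denotes the FER. All statements in this section hold for almost every $G$, and $\delta_0>0$ is a small constant.

\subsection{The Actual FER}

The following estimate belongs to the classical analysis of peeling \cite{Luby,Amraoui}. We need it uniformly in $\delta$, and include a proof by the method of Janson and Luczak \cite{Janson}.

\begin{lemma}\label{lem:true}
For all $n^{-1/2}\ln n\le\delta\le\delta_0$, we have $p(\eps^*+\delta)\ge1-\exp(-c\delta^2n)$ and
\[
\exp(-C\delta^2n)\le p(\eps^*-\delta)\le\exp(-c\delta^2n).
\]
\end{lemma}

\begin{pf}
Generate the configuration model while decoding. Give the check sockets independent uniform tags in $[0,1]$. To {\it draw} for a variable socket, match it to the unmatched check socket with the largest tag. First draw for all sockets of the unerased variables. Then, while some check has exactly one unmatched socket, match that socket to a uniform unmatched variable socket, and draw for the other sockets of that variable.

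Let $x$ be the last tag drawn. Given the history, the unmatched tags are independent and uniform in $[0,x]$. A draw among $W$ sockets therefore lowers $\ln x$ by an independent exponential variable of mean $1/W$. Suppose $m$ bits are erased, and let $x_k$ be the value of $x$ when $k\ge\sigma n$ of them remain. The means up to that time sum to
\[
\ln\frac nm+\frac{d_v-1}{d_v}\ln\frac mk+O(1/n).
\]

Let $I(x)$ count the sockets with tag below $x$ in checks that have at least two such sockets. None of these sockets has been matched. Hence $I(x_k)\le d_vk$, with equality when decoding halts.

Let $\iota$ be a small constant times $\delta$. Apply Bernstein's inequality to the exponential sums, and Hoeffding's inequality to $m$ and to the monotone function $I$ on a grid of mesh $1/n$. Outside an event of probability $Cn\exp(-c\delta^2n)$, for all $x$ and all $k\ge\sigma n$ that are reached,
\begin{align*}
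k/n&=x_k(x_k/\eps)^{1/(d_v-1)}+O(\iota),\\
I(x)/(d_vn)&=x\,\Phi(x)^{1/(d_v-1)}+O(\iota).
\end{align*}
Thus $x_k\ge c$ and $x_k-\eps\Phi(x_k)\ge-O(\iota)$. At halting, $|x_k-\eps\Phi(x_k)|=O(\iota)$.

For $\eps=\eps^*-\delta$ we have $x-\eps\Phi(x)\ge\delta\Phi(x)$, so decoding cannot halt at any $k\ge\sigma n$. For $\eps=\eps^*+\delta$ we have $x^*-\eps\Phi(x^*)=-\delta\Phi(x^*)$, so decoding cannot reach $k=\lfloor nx^*(x^*/\eps)^{1/(d_v-1)}\rfloor$. This $k$ lies between $\sigma n$ and $m$ once $\sigma$ is taken small enough.

Markov's inequality on a grid of $\delta$ of mesh $1/n$, monotonicity in $\eps$, and (G3) transfer both conclusions to almost every $G$. The polynomial factors are absorbed because $\delta^2n\ge\ln^2n$. Finally, the Cauchy--Schwarz inequality applied to the likelihood ratio gives $p(\eps^*+\delta)^2\le p(\eps^*-\delta)(1+C\delta^2)^n$.
\end{pf}

\subsection{The Waterfall and the Error Exponent}

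We apply Theorem~\ref{thm:main} with $\eps_0=\eps^*+\delta$ and any $\eps\in[\eps^*-\delta,\eps^*]$. Then $\tau\le C\delta$, and $p(\eps_0)=1-o(1)$ by Lemma~\ref{lem:true}.

\begin{corollary}[The Missing Waterfall]\label{cor:water}
Every tree-based bound of size $S$ has $\UB(\eps)=1-o(1)$ throughout $[\eps^*-\delta,\eps^*]$ in each of the following cases:
\begin{itemize}
\item[(a)] $\delta=n^{-\theta}$ and $\ln S\le n^{\theta'}$, for fixed $0<\theta'<\theta<1/2$;
\item[(b)] $\delta=2^{-C_3\sqrt{\ln n}}$ and $\ln S\le2^{\sqrt{\ln n}}$, for a large constant $C_3$.
\end{itemize}
\end{corollary}
\begin{pf}
In (a), take $\lambda=n^{(\theta-\theta')/2}$ and a constant $r$ with $\lambda^{r/C}\ge n$. In (b), take $\lambda=2^{\sqrt{\ln n}}$ and $r=O(\sqrt{\ln n})$ with the same property. In both cases, (\ref{eq:param}) holds and the right side of (\ref{eq:main}) is $o(1)$.
\end{pf}

\begin{corollary}[The Error Exponent]\label{cor:exp}
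For fixed $0<\delta\le\delta_0$ and large $n$, every tree-based bound of size $S$ satisfies
\[
\ln\frac1{\UB(\eps^*-\delta)}\le2^{C/\sqrt\delta}\ln(Sn)+2^{-c/\sqrt\delta}\,n.
\]
\end{corollary}
\begin{pf}
With $C$ as in (\ref{eq:main}), take $\lambda=2^{C(C+1)}$, so that $2^{Cr}\lambda^{-r/C}=2^{-r}$. Take $r=\lfloor c'/\sqrt\delta\rfloor$, with $c'$ small enough for (\ref{eq:param}).
\end{pf}

Corollary~1 of \cite{WKP} states that, with optimal leaf-finding, $\UB/p$ is bounded over all $\eps$ by a constant depending on the code. Fix $\delta$ so small that $2^{-c/\sqrt\delta}$ is less than half the exponent $c\delta^2$ of Lemma~\ref{lem:true}. Corollary~\ref{cor:exp} then shows that this constant is exponential in $n$ unless the size of the tree is.

\subsection{A Matching Tree}

The dependence on $\delta$ in Corollary~\ref{cor:exp} is correct up to the constant $c$. The construction uses the constant $\sigma$ of (G3), and we do not claim that the algorithm of \cite{WKP} finds it.

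\begin{theorem}\label{thm:tree}
For every $0<\delta\le\delta_0$, there is a decoupled tree $F\ge f$ of size at most $\exp(C\ln^2n)$ with
\[
\val_{\eps^*-\delta}(F)\le n\exp\bigl(-2^{-C/\sqrt\delta}\,n\bigr).
\]
\end{theorem}
\begin{pf}
If $2^{C/\sqrt\delta}\ge n$, take $F=1$. Otherwise, use Observation~1(c) to choose $\ell=O(\delta^{-1/2})$ such that density evolution is below $\sigma/18$ after $\ell$ iterations. By taking $C$ large, we may assume that $\ell/\ln n$ is as small a constant as needed. Let $f_{i,\ell}$ be the decoding tree of bit $i$ after $\ell$ iterations. For $i\notin B_\ell$ it has no repeated variable, and its value is at most $\sigma/18$.

Discard $B_\ell$, which has at most $\sigma n/4$ elements. Greedily color the other bits with $k\le2^{C\ell}$ colors so that trees of the same color have disjoint variables. Discard all classes with fewer than $\sigma n/(4k)$ bits. If decoding fails, (G3) gives $f_{i,\ell}=1$ for at least $\sigma n/2$ remaining bits. Some remaining class, of size $m$ say, then contains at least $t=\lceil\sigma m/2\rceil$ of them.

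Let $F$ be the {\sf OR} of these events over the classes. Write the event $\mathrm{Th}_t$ that at least $t$ inputs equal $1$ by repeated halving:
\[
\mathrm{Th}_t(W_1\cup W_2)=\sum_j\mathrm{Th}_j(W_1)\cdot\mathrm{Th}_{t-j}(W_2).
\]
This is a decoupled tree with $m^{O(\ln m)}$ gates. By Vandermonde's identity, its value on the inputs $f_{i,\ell}$ is at most $\binom mt(\sigma/18)^t\le3^{-t}$. Hence $\val(F)\le n\exp(-\sigma^2n/(8k))$.
\end{pf}

\begin{corollary}[The Required Gap]\label{cor:gap}
Fix $0<\theta'<\theta<1$. There are $c_\theta,C_\theta>0$, depending on $\theta$, $\theta'$, and the degrees, such that some tree-based bound of size at most $\exp(n^{\theta'})$ has $\UB(\eps^*-\delta)\le\exp(-n^\theta)$ when $\delta=C_\theta/\ln^2n$, and none does when $0\le\delta\le c_\theta/\ln^2n$.
\end{corollary}
\begin{pf}
The first part follows from Theorem~\ref{thm:tree}. For the second, take $r=\lfloor c'\ln n\rfloor$ with $c'$ so small that $2^{Cr}\le n^{(\theta-\theta')/2}$, and a constant $\lambda$ with $\lambda^{r/C}\ge n$. For $\eps_0=\eps^*+c_\theta/\ln^2n$ with $c_\theta$ small, (\ref{eq:param}) holds and the right side of (\ref{eq:main}) is $o(n^\theta)$.
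\end{pf}

Table~\ref{tab:sum} collects these results.

\begin{table*}
\centering
\caption{The FER of almost every regular code, compared with the best tree-based bound of size at most $\exp(C\ln^2n)$.\label{tab:sum}}
\begin{tabular}{lcc}
\hline\hline
&Actual code&Best bound\\
\hline
Gap to $\eps^*$ needed for FER $\le1/2$&$O(n^{-1/2}\ln n)$&between $2^{-C\sqrt{\ln n}}$ and $C/\ln^2n$\\
Gap to $\eps^*$ needed for FER $\le\exp(-n^\theta)$, $0<\theta<1$&$\Theta(n^{-(1-\theta)/2})$&$\Theta(1/\ln^2n)$\\
Error exponent at a small fixed gap $\delta$&$\Theta(\delta^2)$&$\exp(-\Theta(\delta^{-1/2}))$\\
\hline\hline
\end{tabular}
\end{table*}

\subsection{BERs and Exact Evaluation\label{sec:ber}}

Suppose each bit has its own bound of size at most $S$. By convexity, (\ref{eq:last}) also holds for the averages of the bounds and of the BERs. By (G3), the average BER lies between $\sigma$ times the FER and the FER. Corollary~\ref{cor:water} therefore holds for the average BER in the form $\UB\ge\sigma-o(1)$. Corollaries~\ref{cor:exp} and~\ref{cor:gap} hold unchanged, since the tree of Theorem~\ref{thm:tree} bounds every bit.

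The poor exponent is not caused by treating the inputs of {\sf OR} gates as independent. Suppose $\val_\eps(F_j)$ is replaced by the exact mean $\EE_\eps\{F_j\}$. For the most likely label $R$, say in $F_j$, Lemma~\ref{lem:small} gives
\[
\EE_\eps\{F_j\}\ge\prod_{g\in R}\EE_\eps\{g\}\ge\exp(-\cost(V))\,\EE\Bigl\{\prod_{g\in R}\hat g\Bigr\}.
\]
The entropy step applies to this one label, and $\nu_R\ge p(\eps_0)S^{-1/\gamma}$. So (\ref{eq:main}) holds with the extra term $2^{Cr}\ln S$ on the right. Corollaries~\ref{cor:exp} and~\ref{cor:gap} follow as before. In particular, their lower bounds cover sum-product expressions evaluated by inclusion-exclusion. This argument does not extend Corollary~\ref{cor:water} to exact evaluation.

\section{Conclusion \& Future Directions}

For almost every long regular code with $3\le d_v<d_c$, decoupling the products limits what a tree can guarantee near the threshold, and neither better leaf-finding nor partitioning into subcubes removes the limit. At subexponential size, the best exponent at a small gap $\delta$ is $\exp(-\Theta(\delta^{-1/2}))$. At quasi-polynomial size, the FER bound is trivial across the whole lower half of the waterfall. It remains to find the constant in front of $\delta^{-1/2}$ and to close the range in the first row of Table~\ref{tab:sum}. It is also open whether negations inside the trees can help, since the proof uses monotonicity throughout.

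\end{document}
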